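# Structurally Similar Ising Models with Coupled Layers: Minimum Cuts and the log(p − q) Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sihag and Tajer studied the recovery of two graphical models on $p$ nodes that coincide on a known set of $q$ nodes, and obtained bounds that scale with $\log(p-q)$. Their two datasets are independent, and similarity then saves only a constant factor. This paper determines how much it saves in a model with dependent datasets. The model has $L$ zero-field ferromagnetic Ising layers, coupled node by node with arbitrary nonnegative strengths. Each layer has degree at most $d$, edge weights at least $\lambda$, and neighborhood weight at most $\vartheta$. For fixed $L\ge2$ and $d\ge6$, $\lambda\le\min\{1,\vartheta/5\}$, error probability $\varepsilon\le1/4$, $p\ge4$, and $q<p$, the minimax sample complexity is shown to be of order $\lambda^{-2}[e^{4\beta}\log(p/\varepsilon)+e^{2\tau}\log((p-q)/\varepsilon)]$. The exponents $\beta$ and $\tau$ are explicit functions of the minimum cuts of a graph on $L+1$ nodes. For two layers with coupling $J$, the gain from similarity is bounded when $J\le\vartheta$, which includes independent layers. When $J>\vartheta$, the largest gain has order $e^{2(J-\vartheta)}$. For fixed $\varepsilon$, the $\log(p-q)$ scaling holds over the whole range $q<p$ exactly when $J\ge\vartheta+\frac12\log\log p-O(1)$.**

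***Index Terms*—Structure learning, Ising models, multiplex networks, minimax lower bounds, minimum cuts.**

## I. Introduction

A graphical model records the conditional dependence among random variables in a graph, and structure estimation is the task of finding that graph from samples. When one system is measured in several modalities, each modality has its own graph on a common set of nodes. We call these graphs *layers*.

**Structural similarity.** Sihag and Tajer [1] call two layers on $p$ nodes $q$-similar if they agree on a known cluster of $q$ nodes. Their bounds on the sample complexity scale with $\log(p-q)$ in regimes where $p-q$ is at least about $\sqrt q$. In those regimes, $\log(p-q)$ has the same order as $\log p$. They also note that joint recovery saves at most a factor of two. Two questions follow. Can the $\log(p-q)$ law hold when $p-q$ is small? Can similarity ever be worth more than a constant factor?

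**Dependent layers.** The applications that motivate [1], such as multimodal brain imaging, often record all modalities on the same subject. The analysis, however, takes the datasets to be independent [1, Eq. (128)]. We add a coupling between the copies of each node and find the order of the sample complexity for every coupling strength. For the degree-bounded Ising class specified in Section II, both questions have a negative answer at zero coupling and a positive answer at sufficiently strong coupling.

### A. Related Literature

The information-theoretic study of Ising model selection in high dimensions goes back to [2] and [3]. With unknown weights, $O(\vartheta^2e^{4\vartheta}\lambda^{-4}\log p)$ samples suffice [2, Theorem 3(b)]. Efficient algorithms that use $e^{O(\vartheta)}\log p$ samples, for fixed $\lambda$ and $d$, are given in [4] and [5]. The best constant in the exponent is placed between 1 and 4 in [4], and lower bounds with constant close to 2 are proved in [6]. These results can be applied to the stack of all layers, viewed as one Ising model. The resulting bounds multiply $\log p$ by an exponential in the interlayer coupling, and they do not depend on $q$.

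Besides [1], recent work on several Ising models includes meta-learning [7] and transfer learning [8], in which each model has its own separately drawn samples. Detecting a few changes at unknown locations can be about as hard as learning the whole graph [6]. Dependent layers have been studied mainly for Gaussian models. Estimators for dependent tissues, multi-attribute nodes, and interlayer edges appear in [9], [10], and [11], respectively. We know of no earlier minimax characterization of the value of a shared cluster for coupled Ising layers.

### B. Contributions

Under the parameter restrictions in (2), we prove necessary and sufficient conditions that match up to constants depending only on $L$ and $d$. They separate two tasks.

*Detection* is deciding which pairs of nodes are adjacent in some layer. Its cost is proportional to $\log p$, with a coefficient that stays bounded as the couplings grow.

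*Attribution* is deciding which layers contain each detected edge. It relies on samples in which the layers disagree, so its coefficient grows exponentially with the coupling. It is needed only for the $O(p-q)$ edges outside the shared cluster. This is the source of both the $\log(p-q)$ law and the unbounded gain.

Several ingredients are borrowed. Disjoint copies of a small hard instance are used in [2] and [6]. Separation by spin flips is used in [2], and comparison of local marginals in [3]. We also use the random-cluster representation [12] and Gomory–Hu trees [13].

### C. Connection to the Results on Independent Layers

For two uncoupled layers, our model is the degree-bounded Ising model of [1]. Under (2) and for fixed $d$, its sample complexity has order $\lambda^{-2}e^{4\vartheta}\log(p/\varepsilon)$ for *every* $q$. The necessary conditions of [1, Theorem 1] can thus be raised to this order and no further. One consequence is that the sufficient condition in [1, Theorem 3] cannot hold for large $\vartheta$ (Remark 1).

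Coupling itself never lowers the order of the sample complexity. The unbounded gain arises because coupling creates a cost that similarity removes.

## II. Background and Problem Formulation

### A. Markov Random Fields with Coupled Layers

Let $V=\{1,\dots,p\}$ and $[L]=\{1,\dots,L\}$. Layer $i\in[L]$ has a graph $\mathcal G_i=(V,E_i)$ and weights $\lambda_i^{uv}$, which are positive on $E_i$ and zero elsewhere. The interlayer couplings are $J_{ij}=J_{ji}\ge0$. One sample consists of the spins $x_i^u\in\{-1,1\}$, with law

$$P(x)\propto\exp\Big(\sum_{i}\sum_{(u,v)\in E_i}\lambda_i^{uv}x_i^ux_i^v+\sum_{u\in V}\sum_{i<j}J_{ij}x_i^ux_j^u\Big).\tag{1}$$

Thus $\mathcal G_i$ is the Markov graph of layer $i$ conditioned on the other layers. If all $J_{ij}$ vanish, the layers are independent.

A common cause produces such a coupling. If the two copies of each node are tied with weight $a$ to their own hidden spin, summing out the hidden spins gives (1) with $J_{12}=\frac12\log\cosh 2a$.

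### B. Graph Similarity Model and Class

**Definition 1** ($q$-similar class). Fix a known set $V_{\rm s}\subseteq V$ of size $q$. The class $\mathcal I_q^d(\lambda,\vartheta;J)$ consists of the models (1) such that

1. each $\mathcal G_i$ has maximum degree at most $d$;
2. $\lambda_i^{uv}\ge\lambda$ on $E_i$, and $\sum_v\lambda_i^{uv}\le\vartheta$ for all $i$ and $u$;
3. all $\mathcal G_i$ induce the same subgraph on $V_{\rm s}$.

The weights are unknown, and those of a shared edge may differ between layers. Throughout, we assume

$$L\ge2,\qquad d\ge6,\qquad p\ge4,\qquad 0<\lambda\le\min\{1,\vartheta/5\},\qquad 0<\varepsilon\le1/4.\tag{2}$$

**Definition 2** (Cut exponents). The *layer graph* has nodes $\{0\}\cup[L]$, weight $J_{ij}$ between layers $i$ and $j$, and weight $\vartheta$ between $0$ and each layer. For $A\subseteq[L]$, let

$$\operatorname{cut}(A)\triangleq\sum_{i\in A,\ j\in[L]\setminus A}J_{ij},\qquad f(A)\triangleq\operatorname{cut}(A)+\vartheta|A|.$$

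For distinct $i,j\in\{0\}\cup[L]$, the minimum cut between $i$ and $j$ is

$$\kappa_{ij}\triangleq\min\{f(A):A\subseteq[L]\text{ contains exactly one of }i,j\}.$$

Write $\kappa_i\triangleq\kappa_{0i}$ for $i\in[L]$ and $\kappa_0\triangleq\infty$. Define

$$\alpha\triangleq\min_{i\in[L]}\kappa_i,\qquad\beta\triangleq\max_{i\in[L]}\kappa_i,\qquad\tau\triangleq\max_{0\le j<i\le L}\big(\kappa_{ij}+\min\{\kappa_i,\kappa_j\}\big).$$

Since $f([L])=L\vartheta$, we have $\vartheta\le\alpha\le\beta\le L\vartheta$. Taking $j=0$ gives $\tau\ge2\beta$. We will use the standard inequalities

$$\operatorname{cut}(A)+\operatorname{cut}(B)\ge\operatorname{cut}(A\cap B)+\operatorname{cut}(A\cup B),\tag{3}$$

$$\operatorname{cut}(A)+\operatorname{cut}(B)\ge\operatorname{cut}(A\setminus B)+\operatorname{cut}(B\setminus A).\tag{4}$$

Inequality (3) also holds for $f$.

### C. Structure Estimation Criterion

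**Definition 3** (Sample complexity and gain). A decoder maps $n$ independent samples from (1) to an estimate of $(E_1,\dots,E_L)$. The sample complexity $n(q,\varepsilon)$ is the least $n$ for which some decoder errs with probability at most $\varepsilon$ on every model in $\mathcal I_q^d(\lambda,\vartheta;J)$. The *gain from similarity* is $g(q)\triangleq n(0,\varepsilon)/n(q,\varepsilon)$.

The letters $c$ and $C$ denote positive constants that depend only on $L$ and may change between lines. The relation $\asymp$ hides constants that depend only on $L$ and $d$. For a vector $\delta\in\mathbb R^L$, we write $\delta(A)=\sum_{k\in A}\delta_k$.

## III. Main Results

### A. Necessary Conditions

**Theorem 1** (Necessary conditions). *Assume (2). For every $q$,*

$$n(q,\varepsilon)\ge\frac{c}{\lambda^2}\,e^{4\alpha}\log\frac p\varepsilon.\tag{5}$$

*If $q<p$, then also*

$$n(q,\varepsilon)\ge\frac{c}{\lambda^2}\,e^{2\tau}\log\frac{p-q}\varepsilon,\tag{6}$$

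$$n(q,\varepsilon)\ge\frac{c}{\lambda^2}\,e^{4\beta}\log\frac p\varepsilon.\tag{7}$$

*Proof.* See Section IV. □

Condition (5) is the cost of detecting an edge that is present in all layers. Condition (7) is the cost of detecting an edge that is present only in the least visible layer. Condition (6) is the cost of attribution.

### B. Sufficient Conditions

**Theorem 2** (Sufficient conditions). *Assume (2), and let $K=2^{L(2Ld+1)}$. There is a decoder, which does not use the values $J_{ij}$, whose error probability is at most $\varepsilon$ if*

1. *$q<p$ and*
$$n\ge\frac{C}{\lambda^2}\Big[e^{4\beta}\Big(K+d\log\frac p\varepsilon\Big)+e^{2\tau}\Big(K+\log\frac{p-q}\varepsilon\Big)\Big],\ \text{ or}$$
2. *$q=p$ and $n\ge C\lambda^{-2}e^{4\alpha}\big(K+d\log(p/\varepsilon)\big)$.*

*Proof.* See Section V. □

Combining the two theorems gives the main result.

**Theorem 3** (Optimal sample complexity). *Under (2), for all nonnegative couplings and with constants depending only on $L$ and $d$,*

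$$n(q,\varepsilon)\asymp\frac1{\lambda^2}\begin{cases}e^{4\beta}\log\dfrac p\varepsilon+e^{2\tau}\log\dfrac{p-q}\varepsilon,&q<p,\\[2mm] e^{4\alpha}\log\dfrac p\varepsilon,&q=p.\end{cases}$$

### C. Improvement Compared with Recovery without Similarity

Since $\tau\ge2\beta$, Theorem 3 gives $n(0,\varepsilon)\asymp\lambda^{-2}e^{2\tau}\log(p/\varepsilon)$. Dividing by $n(q,\varepsilon)$ yields the following.

**Corollary 1** (Gain versus $q$). *Under (2), $g(p)\asymp e^{2\tau-4\alpha}$, and for $q<p$,*

$$g(q)\asymp\min\Big\{e^{2\tau-4\beta},\ \frac{\log(p/\varepsilon)}{\log((p-q)/\varepsilon)}\Big\}.$$

The second term of the minimum is largest at $q=p-1$. Hence, for fixed $\varepsilon$ and growing $p$, the law

$$n(q,\varepsilon)\asymp\lambda^{-2}e^{2\tau}\log\frac{p-q}{\varepsilon}\qquad\text{for all }q<p\tag{8}$$

holds, with constants uniform in $p$ and $q$, if and only if $e^{2\tau-4\beta}=\Omega(\log p)$.

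For two layers with $J_{12}=J$, we have $f(\{1\})=f(\{2\})=\vartheta+J$ and $f(\{1,2\})=2\vartheta$. Therefore $\alpha=\beta=\vartheta+\min\{J,\vartheta\}$ and $\tau=2\beta+(J-\vartheta)_+$.

**Corollary 2** (Sample complexity versus $J$). *Under (2) with $L=2$, the sample complexity and the largest gain have the orders in Table I. For fixed $\varepsilon$ and $p\to\infty$, the law (8) holds if and only if $J\ge\vartheta+\frac12\log\log p-O(1)$.*

TABLE I. Summary of the results for two layers.

| Coupling | Order of $\lambda^2\,n(q,\varepsilon)$ for $q<p$ | Order of the largest gain $g(p)$ |
|---|---|---|
| $J=0$ (the model of [1]) | $e^{4\vartheta}\log\frac p\varepsilon$ | $1$ |
| $0<J\le\vartheta$ | $e^{4\vartheta+4J}\log\frac p\varepsilon$ | $1$ |
| $J>\vartheta$ | $e^{8\vartheta}\log\frac p\varepsilon+e^{6\vartheta+2J}\log\frac{p-q}\varepsilon$ | $e^{2(J-\vartheta)}$ |

With more layers, $\alpha$ and $\beta$ can differ. Take three layers in a chain, with $J_{12}=J_{23}=J\le\vartheta$ and $J_{13}=0$. Then $\alpha=\vartheta+J$, $\beta=\vartheta+2J$, and $\tau=2\beta$. Hence $g(p)\asymp e^{4J}$, while $g(p-1)\asymp1$. A single unshared node removes the entire exponential gain.

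**Remark 1.** With the other parameters fixed, the sufficient condition of [1, Theorem 3] grows as $e^{2\vartheta}$. The necessary condition (5) at $J=0$ grows as $e^{4\vartheta}$, so the former fails for large $\vartheta$. The factor $e^{2\vartheta}$ is inherited from the known-weights analysis of [2]. Knowing the weights of each candidate graph does not avoid (5), because every graph in our ensembles carries a single weight vector.

## IV. Proofs of Necessary Conditions

Each ensemble consists of a base model and alternatives whose energy differs from the base energy only on a rare event. The following standard change-of-measure bound converts rarity into sample size.

**Lemma 1.** *Let $P_0,\dots,P_M\in\mathcal I_q^d(\lambda,\vartheta;J)$ have distinct tuples of graphs. Suppose that for $1\le m\le M$ we have $P_m\propto e^{s_m}P_0$, with $|s_m|\le4L\lambda$ and $P_0(s_m\ne0)\le\pi$. Then*

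$$n(q,\varepsilon)\ge\frac{c}{\lambda^2\pi}\log\frac M\varepsilon.$$

*Proof.* Consider a decoder with error probability at most $\varepsilon$. For some $m\ge1$, it outputs the graphs of $P_m$ with probability at most $\varepsilon/M$ under $P_0$. It does so with probability at least $1-\varepsilon$ under $P_m$. By data processing and $\varepsilon\le1/4$,

$$nD_{\rm KL}(P_m\|P_0)\ge(1-\varepsilon)\log\frac M\varepsilon-\log2\ge\frac14\log\frac M\varepsilon.$$

For $t\in[0,1]$, let $R_t\propto e^{ts_m}P_0$. Then $R_t\le e^{8L}P_0$, and so

$$D_{\rm KL}(P_m\|P_0)=\int_0^1t\operatorname{Var}_{R_t}(s_m)\,dt\le e^{8L}(4L\lambda)^2\pi.\qquad\square$$

In both ensembles we write $\vartheta'\triangleq\vartheta-4\lambda$. By (2), $\vartheta'\ge\lambda$.

### A. Ensemble 1: Pairs of Strong Edges

Fix a nonzero $\delta\in\{-1,0,1\}^L$. A *block* has four nodes $u,u',v,v'$ and the following edges.

- In every layer, $(u,u')$ and $(v,v')$ have weight $\vartheta'$.
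- In every layer, $(u,v')$, $(u',v)$, and $(u',v')$ have weight $2\lambda$.
- The pair $(u,v)$ has weight $\lambda$ in the layers $k$ with $\delta_k=-1$, and is absent from the others.

The base model $P_0$ has $M$ disjoint blocks and no other edges. The alternative $P_m$ adds to the energy of block $m$ the term

$$s=\lambda\sum_k\delta_k\,(x_k^u-x_k^{u'})(x_k^v-x_k^{v'}).$$

After this change, $(u,v)$ is an edge, of weight $\lambda$, exactly in the layers with $\delta_k=1$. The other weak edges have weights in $[\lambda,3\lambda]$. Every neighborhood weight is unchanged and is at most $\vartheta$, and all degrees are at most 3. Also, $|s|\le4L\lambda$.

**Lemma 2.** $P_0(s\ne0)\le C\max\{e^{-2f(A)-2f(B)}:\delta(A\cap B)\ne0\}$.

*Proof.* Deleting the weak edges of the block changes probabilities by a factor of at most $C$. It also makes the spins at $\{u,u'\}$ independent of those at $\{v,v'\}$. We work in this reduced model.

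Let $S$ and $S'$ be the sets of layers in which the spins at $u$ and at $u'$, respectively, equal $-1$. Comparison with the all-plus configuration shows that a given $(S,S')$ has probability at most

$$e^{-2[\operatorname{cut}(S)+\operatorname{cut}(S')+\vartheta'|S\triangle S'|]}\le Ce^{-2f(A_+)-2f(A_-)},$$

where $A_\pm=\{k:x_k^u-x_k^{u'}=\pm2\}$. The inequality follows from (4), since $A_+=S'\setminus S$ and $A_-=S\setminus S'$. The same bound holds at $(v,v')$, with sets $B_\pm$. Now

$$s=4\lambda\sum_{\sigma,\sigma'\in\{\pm\}}\sigma\sigma'\,\delta(A_\sigma\cap B_{\sigma'}).$$

If $s\ne0$, one of these four terms is nonzero. Since $f\ge0$, summing over the at most $2^{4L}$ configurations proves the lemma. □

*Proof of (5).* Take $\delta=(1,\dots,1)$ and $M=\lfloor p/4\rfloor\ge p/7$. In each model all layers have the same graph, so the ensemble is $q$-similar for every $q$. If $\delta(A\cap B)\ne0$, then $A$ and $B$ are nonempty, and $f(A)+f(B)\ge2\alpha$. Lemmas 1 and 2 give (5). Here and below, $\varepsilon\le1/4$ lets us absorb constant factors inside logarithms. □

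*Proof of (6).* Let $i>j\ge0$ attain the maximum that defines $\tau$. Set $\delta_i=1$, set $\delta_j=-1$ if $j\ne0$, and let all other entries be zero. Use $M=\min\{p-q,\lfloor p/4\rfloor\}\ge(p-q)/7$ blocks, each with $u\notin V_{\rm s}$. The graphs of the layers differ only on the pairs $(u,v)$, so all models are $q$-similar.

If $\delta(A\cap B)\ne0$, then $A\cap B$ contains exactly one of $i,j$. By (3),

$$f(A)+f(B)\ge f(A\cap B)+f(A\cup B)\ge\kappa_{ij}+\min\{\kappa_i,\kappa_j\}=\tau.$$

Lemmas 1 and 2 give (6). □

**Remark 2.** The positivity of the weights, assumed in [1] and here, is essential for (8). Let $L=2$ and allow signed weights, with the bounds imposed on their absolute values. Take $\delta=(1,-1)$, but omit $(u,v)$ from both layers of $P_0$. The two layers then have the same graph in every model. The same proof gives the lower bound $c\lambda^{-2}e^{2\tau}\log(p/\varepsilon)$ for every $q$.

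### B. Ensemble 2: Expanders with Weak Triangles

For (7), one unshared node must have order $p$ possible neighbors, each of which is hard to detect. Disjoint blocks do not provide this, so we use long-range order.

Let $\vartheta_0$ and $p_0$ be large constants depending only on $L$. If $\vartheta<\vartheta_0$, then $e^{4\beta}\le e^{4L\vartheta_0}$, and (7) follows from (5). If $p<p_0$, then (7) follows from (6) and $\tau\ge2\beta$. We may therefore assume $\vartheta\ge\vartheta_0$ and $p\ge p_0$. Fix a layer $\ell$ with $\kappa_\ell=\beta$.

*1) Construction.* Let $N\in\{p-1,p\}$ be even. Let $H$ be a 3-regular graph on $N$ nodes, of girth at least 36, whose edge boundaries satisfy

$$|\partial S|\ge|S|/6\qquad\text{whenever }|S|\le N/2.\tag{9}$$

Such graphs exist for all large even $N$. A random 3-regular graph satisfies (9) with probability tending to one [14], and has girth at least 36 with probability tending to a positive limit [15].

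Greedily choose at least $N/10$ nodes at pairwise distance at least 3, and call them *terminals*. From them, form disjoint triples $(v_m,v_m',v_m'')$ for $0\le m\le M$, where $M=\lfloor N/30\rfloor-1$. Place $H$ on $V$ so that $v_0\notin V_{\rm s}$.

In $P_0$, every layer contains $H$ with weights $\vartheta'/3$, and a triangle with weights $2\lambda$ on each triple. Define

$$t_m=\tfrac12\big(x_\ell^{v_m}x_\ell^{v_m'}+x_\ell^{v_m}x_\ell^{v_m''}-x_\ell^{v_m'}x_\ell^{v_m''}\big),\qquad s_m=\lambda\big(x_\ell^{v_0}x_\ell^{v_m}-t_0-t_m\big).$$

For $m\ge1$, the model $P_m\propto e^{s_m}P_0$ has one new edge, $(v_0,v_m)$ in layer $\ell$. Its neighborhood weights equal those of $P_0$, its edge weights are at least $\lambda$, and its degrees are at most 6. All these models thus belong to the class.

We have $|s_m|\le4\lambda$. Direct substitution shows that $s_m=0$ whenever at least five of the six spins in its definition agree. By Lemma 1, it remains to prove

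$$P_0(s_m\ne0)\le Ce^{-4\beta}.\tag{10}$$

*2) Reduction to percolation.* A zero-field ferromagnetic Ising model can be coupled with a random set of open edges so that the spins are constant on open clusters. This random set stochastically dominates independent percolation in which an edge of weight $w$ is open with probability $\tanh w$ [12, Chs. 1 and 3].

We apply this to the full model on $V\times[L]$ and ignore the triangle edges. The left side of (10) is then at most the percolation probability that no five of the six terminals, taken in layer $\ell$, lie in one open cluster. An edge of weight $w$ is closed with probability at most $2e^{-2w}$. For the edges of $H$, this bound is $\zeta\triangleq2e^{-2\vartheta'/3}$, and $\zeta^3\le Ce^{-2\vartheta}$.

*3) One layer.* Consider only the edges of $H$ in layer $i$. Let $F_i$ be the event that they have an open cluster $\Gamma_i$ with more than $(1-\frac1{2L})N$ nodes.

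If $F_i$ fails, some union $S$ of clusters satisfies $N/(2L)\le|S|\le N/2$. If the largest cluster has more than $N/2$ nodes, take its complement. Otherwise, add clusters in decreasing order of size until the union has at least $N/4$ nodes. All edges of $\partial S$ are closed. By (9), for large $\vartheta_0$ and $p_0$,

$$\mathbb P(F_i^c)\le2^N\zeta^{N/(12L)}\le e^{-4L\vartheta}\le e^{-4\beta}.\tag{11}$$

Next, for every set $Q$ of at most two terminals, we claim that

$$\mathbb P(F_i,\ Q\cap\Gamma_i=\emptyset)\le Ce^{-2\vartheta|Q|}.\tag{12}$$

Assume $Q\neq\emptyset$. On this event, let $S$ be the union of the clusters that meet $Q$. Then $|S|\le N/2$ and $\partial S$ is closed.

We first check that $|\partial S|\ge3|Q|$. For $|S|\ge36$, this follows from (9). For $|S|<36$, the set $S$ induces a forest with $k\le|Q|$ components, so $|\partial S|=|S|+2k\ge3$. If $|Q|=2$, then either $k=2$, or $k=1$ and $|S|\ge4$. In both cases $|\partial S|\ge6$.

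A given node lies in at most $(3e)^t$ connected sets of size $t$. Hence there are at most $t(3e)^t\le17^t$ possibilities for $S$ of size $t$. The probability in (12) is therefore at most

$$\sum_{t\ge1}17^t\zeta^{\max\{3|Q|,\,t/6\}}\le C\zeta^{3|Q|}.$$

Here we used $t/6\ge6+t/12$ for $t\ge72$, and $17\zeta^{1/12}\le1/2$ for large $\vartheta_0$. This proves (12).

*4) All layers.* Fix two terminals $y_1,y_2$. On $F=\bigcap_iF_i$, more than $N/2$ nodes belong to every $\Gamma_i$. Using only the states of the intralayer edges, select two such nodes $z_1,z_2$, distinct from each other and from $y_1,y_2$.

For $r=1,2$, let $A_r$ be the set of layers joined to $\ell$ by open interlayer paths at $y_r$. Define $B_r$ in the same way at $z_r$. Given the intralayer edges, these four sets are independent. Each of them equals a given set $A\ni\ell$ with probability at most $Ce^{-2\operatorname{cut}(A)}$.

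Suppose that $i\in A_r\cap B_r$ and $y_r\in\Gamma_i$. Then the open route

$$(y_r,\ell)\to(y_r,i)\to(z_r,i)\to(z_r,\ell)$$

joins $(y_r,\ell)$ to $\Gamma_\ell$. So if neither $(y_1,\ell)$ nor $(y_2,\ell)$ is joined to $\Gamma_\ell$, the set $Q_i=\{y_r:i\in A_r\cap B_r\}$ misses $\Gamma_i$ for every $i$. By (12) and independence across layers, this happens together with $F$ with probability at most

$$C\sum_{A_1,B_1,A_2,B_2\ni\ell}\ \prod_{r=1}^2e^{-2[\operatorname{cut}(A_r)+\operatorname{cut}(B_r)+\vartheta|A_r\cap B_r|]}\le Ce^{-4\beta}.$$

The last step holds because, by (3), each bracket is at least $f(A_r\cap B_r)\ge\kappa_\ell=\beta$.

If no five of the six terminals share a cluster, then either $F$ fails or two of them are not joined to $\Gamma_\ell$. A union bound over the 15 pairs, together with (11), gives (10). This proves (7) and completes the proof of Theorem 1. □

## V. Proofs of Sufficient Conditions

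For $T\subseteq V$, let $P_T$ be the law of all spins at the nodes of $T$, and let $\hat P_T$ be their empirical law. We use the Hellinger metric $h$, defined by $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The *union graph* of a model has edge set $\bigcup_iE_i$.

### A. Separation of Local Marginals

**Lemma 3.** *Let $P\in\mathcal I_q^d(\lambda,\vartheta;J)$ and $P'\in\mathcal I_q^d(\lambda,\vartheta;J')$, and let $f$ be defined by $J$. For nodes $u\neq v$, let $\Delta_k$ be the weight of $(u,v)$ in layer $k$ of $P$ minus its weight in layer $k$ of $P'$. Suppose $T$ contains $u$, $v$, and the neighbors of $u$ in both union graphs. Then, for all $A,B\subseteq[L]$,*

$$h^2(P_T,P'_T)\ge\frac{4^{-L}}{100}\,e^{-2f(A)-2f(B)}\min\{\Delta(A\cap B)^2,1\}.$$

*Proof.* We first bound the cost of a flip. Given a configuration $x$, a node $w$, and a sign $\sigma$, flip the spins $x_k^w$ for $k\in A_\sigma\triangleq\{k\in A:x_k^w=\sigma\}$. The intralayer terms in (1) decrease by at most $2\vartheta|A|$. An interlayer term decreases only if it joins a layer of $A_\sigma$ to an unflipped layer with spin $\sigma$, and such a layer lies outside $A$. Hence the flip multiplies $P(x)$ by at least $e^{-2f(A)}$. Summing over the spins outside $T$ gives the same bound for $P_T$ when $w\in T$.

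Fix the spins $y$ on $T\setminus\{u,v\}$, and let $P(y)$ be their probability. Choose spin vectors $a$ at $u$ and $b$ at $v$ that maximize $P_T(a,b,y)$. Split $A$ by the signs of $a$, and $B$ by the signs of $b$. Let $D=|\Delta(A\cap B)|$. For some signs $\sigma,\sigma'$,

$$|\Delta(A_\sigma\cap B_{\sigma'})|\ge D/4.$$

Obtain $a'$ from $a$ by flipping $A_\sigma$, and $b'$ from $b$ by flipping $B_{\sigma'}$. Each of the four configurations in $\{a,a'\}\times\{b,b'\}\times\{y\}$ has $P_T$-probability at least

$$4^{-L}e^{-2f(A)-2f(B)}P(y).\tag{13}$$

Since $T$ contains the neighbors of $u$, the conditional law of the spins at $u$ gives

$$\log\frac{P_T(a,b,y)\,P_T(a',b',y)}{P_T(a',b,y)\,P_T(a,b',y)}=\sum_k\lambda_k^{uv}(a_k-a'_k)(b_k-b'_k)=4\sigma\sigma'\sum_{k\in A_\sigma\cap B_{\sigma'}}\lambda_k^{uv}.$$

The interlayer couplings cancel, so the same identity holds for $P'$ with its own weights. The two expressions differ by at least $D$. Thus $|\log(P_T/P'_T)|\ge D/4$ at one of the four configurations. At that configuration,

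$$\big(\sqrt{P_T}-\sqrt{P'_T}\big)^2\ge P_T\,(1-e^{-D/8})^2\ge P_T\,\frac{\min\{D^2,1\}}{100}.$$

Applying (13) and summing over $y$ completes the proof. □

### B. Proof of Theorem 2

Let $m=2Ld+1$, so that $P_T$ has at most $K=2^{Lm}$ atoms when $|T|\le m$. For a law $R$ with at most $K$ atoms and its empirical law $\hat R$ from $n$ samples, [16, Theorem I.3] gives

$$\mathbb E\exp\big(\tfrac n2D_{\rm KL}(\hat R\|R)\big)\le2^{K-1}.$$

Since $h^2\le D_{\rm KL}$, Markov's inequality yields

$$\mathbb P\big(h^2(\hat P_T,P_T)>2(K+t)/n\big)\le e^{-t}\qquad\text{for }|T|\le m,\ t\ge0.\tag{14}$$

Set

$$\eta_1=\frac2n\Big(K+m\log p+\log\frac2\varepsilon\Big),\qquad\eta_2=\frac2n\Big(K+\log\frac{2(p-q)}\varepsilon\Big),$$

where $\eta_2$ is used only if $q<p$. The decoder searches the union of the classes $\mathcal I_q^d(\lambda,\vartheta;J')$ over all $J'\ge0$.

**Step 1: Detection.** Choose a model $P'$ with $h^2(\hat P_T,P'_T)\le\eta_1$ for all $|T|\le m$. If $q=p$, output its graphs. Otherwise, let $\hat U$ be its union graph.

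**Step 2: Attribution.** For $u\notin V_{\rm s}$, let $T_u$ consist of $u$ and its neighbors in $\hat U$. Choose a model $P''$ with union graph $\hat U$ such that $h^2(\hat P_{T_u},P''_{T_u})\le\eta_2$ for all $u\notin V_{\rm s}$. Output its graphs.

If either choice is impossible, the output is arbitrary.

By (14) and a union bound, with probability at least $1-\varepsilon$ the true model $P$ satisfies both of the following:

- the at most $p^m$ constraints of Step 1;
- the $p-q$ constraints of Step 2, with the sets $T_u$ defined by the *true* union graph.

Both families of sets are deterministic, so the two steps may use the same samples. We show that the output is correct on this event.

*1) Correctness of detection.* The model $P'$ exists, and $h^2(P_T,P'_T)\le4\eta_1$ for all $|T|\le m$. Suppose $(u,v)$ belongs to the union graph of exactly one of $P$ and $P'$, and let $\ell$ be a layer that contains it. Then the nonzero $\Delta_k$ all have the same sign, and $|\Delta_\ell|\ge\lambda$.

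Choose $A=B\ni\ell$ with $f(A)=\kappa_\ell$. Let $T$ consist of $u$ and its neighbors in both union graphs, so that $|T|\le m$. Lemma 3 gives

$$4\eta_1\ge c\lambda^2e^{-4\kappa_\ell}\ge c\lambda^2e^{-4\beta}.$$

This contradicts the assumed sample size when $C$ is large. Hence $\hat U$ is the true union graph.

If $q=p$, such an edge belongs to every layer, so we may choose $\ell$ with $\kappa_\ell=\alpha$. In that case the union graph determines all layers, which proves part 2 of the theorem.

*2) Correctness of attribution.* Let $q<p$. The true model is feasible in Step 2, so $P''$ exists. Inside $V_{\rm s}$, every layer of $P$ and of $P''$ coincides with $\hat U$. It remains to consider an edge $(u,v)$ of $\hat U$ with $u\notin V_{\rm s}$.

Let $\Delta$ be the difference between its weight vectors under $P$ and $P''$. We have $h^2(P_{T_u},P''_{T_u})\le4\eta_2$. For large $C$, Lemma 3 and the assumed sample size give

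$$|\Delta(A)|<\lambda/L\qquad\text{whenever }A\subseteq B\text{ and }f(A)+f(B)\le\tau.\tag{15}$$

We now show that these sums control every coordinate of $\Delta$. By the Gomory–Hu theorem [13], there is a tree on $\{0\}\cup[L]$ with two properties:

- Deleting a tree edge $(i,j)$ splits the nodes along a cut of the layer graph whose weight is $\kappa_{ij}$.
- The minimum cut between any two nodes equals the smallest of these weights on the tree path between them.

Root the tree at $0$. For $k\in[L]$, let $\bar k$ be the parent of $k$, and let $D_k\subseteq[L]$ consist of $k$ and its descendants. The first property gives $f(D_k)=\kappa_{k\bar k}$. By the second, some $j\in[L]$ on the path from $k$ to $0$ has $f(D_j)=\kappa_k$, and $D_k\subseteq D_j$ for this $j$. The second property also gives $\kappa_k\le\kappa_{\bar k}$. Therefore

$$f(D_k)+f(D_j)=\kappa_{k\bar k}+\min\{\kappa_k,\kappa_{\bar k}\}\le\tau,$$

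and (15) yields $|\Delta(D_k)|<\lambda/L$ for every $k$. Finally,

$$\Delta_k=\Delta(D_k)-\sum_{i:\ \bar i=k}\Delta(D_i)$$

has at most $L$ terms, so $|\Delta_k|<\lambda$. Every nonzero weight is at least $\lambda$. Hence $(u,v)$ lies in the same layers under $P$ and $P''$, which proves part 1. □

## VI. Conclusions

Under (2), we have determined the order of the sample complexity of recovering $q$-similar ferromagnetic Ising layers, for every $q$ and all nonnegative interlayer couplings. For independent layers, the order does not depend on $q$, so the savings in [1] cannot be improved beyond a constant factor. For two coupled layers, the same holds until the coupling exceeds the neighborhood weight. Beyond that point, attribution can dominate the cost, and the gain from a shared cluster is unbounded.

The bounds match for fixed $L$ and $d$. The sufficient condition carries a factor $d$ in front of $\log p$ and an additive term exponential in $d$, and the decoder uses exhaustive search. The optimal dependence on $d$, efficient decoding at these rates, and the Gaussian counterpart are not settled here.
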